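# Learning against stochastic automata in the presence of an adversary: an impossibility theorem and the guarantees that remain

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarded optimality criterion of Powers, Shoham and Vu asks a learner in a repeated game to exploit the opponents that belong to a target class while defending itself against the others. We study it for a single learner whose target class consists of finite automata with hidden, randomly changing states.

Our main result is that no algorithm meets the criterion, even if the experimentation period may depend on all the opponents' strategies. The proof uses one unconstrained player and a 12-state automaton whose only unknown is the real-valued bias of a coin that it tosses in public. A player who knows the bias can guarantee nearly the maximum payoff. Every fixed strategy guarantees only the minimum payoff for almost every bias.

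We then give two attainable guarantees. One algorithm earns, against automata of every size and arbitrary other players, every payoff that remains enforceable from some time on. For a finite planning horizon, we determine the worst-case learning time up to a logarithmic factor in the exponent, provided the horizon exceeds a polynomial threshold. That time is exponential in the number of parameters of the automaton.

## 1 Introduction

An agent in a multi-agent system may have good reason to believe that some of the other agents are simple, while knowing nothing about the rest. Powers, Shoham and Vu [16] turned this situation into a formal criterion, *guarded optimality*. After an experimentation period, the learner should earn nearly what it could enforce from that point on if it knew the strategies of the simple opponents and treated the others as adversaries.

Their paper treats stationary and bounded-recall opponents, and names finite automata as the next target class. It sketches an extension to automata with deterministic transitions and points to partially observable Markov decision processes (POMDPs) as the underlying learning problem. The difficulties it anticipates are computation and the collection of enough observations.

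There is reason to expect that these are the only difficulties. An unknown connected POMDP can be learned in a single run [8]. So can an unknown stochastic game against an adversary, if its state is observed and it mixes [3]. Guarded optimality against automata with random transitions requires handling a hidden state and an adversary together. We show that this combination cannot be learned.

The reason is that a small automaton can act as a referee. It holds a secret bit, asks the learner for a forecast of a coin, and leaks the secret in proportion to the error of the forecast. Exact forecasts leak nothing. A learner's squared error after $t$ tosses is of order at least $1/t$, and these errors have an infinite sum. A patient adversary therefore recovers the secret and can use it to have the learner punished. The adversary needs no information that the learner lacks, because it reads the old forecasts in the light of later tosses.

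Section 2 describes the environment, Section 3 reviews earlier work, and Section 4 states the criteria. Section 5 proves the impossibility theorem. Section 6 sets out an algorithmic framework, which we instantiate twice. Section 7 attains every persistently enforceable payoff. Section 8 treats a finite horizon and gives a nearly matching lower bound. Section 9 concludes, and the appendices contain the supporting proofs.

## 2 The environment

A stage game $G$ has players $1,\dots,n$, each with a finite set $A_i$ of at least two actions. We write $A=\prod_i A_i$. The learner is player 1, and its payoff function $u:A\to[0,1]$ is known. The game is repeated forever and all actions are public. Let $h_t$ be the history of the first $t$ rounds and $u_t$ the payoff in round $t$. The learner's overall payoff is

$$U=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T u_t .$$

A strategy maps histories to distributions over actions. By Kuhn's theorem this covers algorithms that randomize privately.

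The opponents are divided into a target set $Y$ and an unconstrained set $Z$, either of which may be empty. The players in $Z$ follow an arbitrary joint strategy $\zeta$, which maps histories to $\Delta(A_Z)$. The players in $Y$ follow an automaton.

**Definition 1.** *A $k$-state automaton for $Y$ consists of a set $S$ of $k$ states, an initial distribution, an action rule $S\to\Delta(A_Y)$, and a transition rule $S\times A\to\Delta(S)$.*

No other player observes the state. Separate automata for the members of $Y$ combine into one by taking a product.

The *belief* $\beta(h)$ is the conditional distribution of the state after a feasible history $h$. It depends only on the automaton and on $h$, because the other players' action probabilities cancel in Bayes' rule. For the automaton started from a distribution $\beta$, put

$$v(\beta)=\sup_\sigma\inf_\zeta \mathbb E_{\beta,\sigma,\zeta}[U],$$

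where $\sigma$ ranges over the learner's strategies. The *enforceable value* after $h$ is $V(h)=v(\beta(h))$. Each expectation is linear in $\beta$ with coefficients in $[0,1]$, so $v$ is continuous. We define $V_H(h)$ in the same way, with $U$ replaced by the average payoff over the next $H$ rounds.

## 3 Previous work on learning against automata

Gilboa and Samet [11] and Fortnow and Whang [9] studied optimal play against an unknown deterministic automaton. Freund et al. [10] gave efficient algorithms for certain automata with random actions. Chakraborty and Stone [5] developed targeted optimality and safety for opponents with bounded memory. In these models the opponent's state is a function of the public history.

When $Z$ is empty, an automaton with random transitions is a POMDP. Even-Dar, Kakade and Mansour [8] attain the optimal long-run payoff of an unknown connected POMDP without resets. Chatterjee, Saona and Ziliotto [6] show that every POMDP has nearly optimal finite-memory strategies, although no algorithm can approximate the long-run value [15]. Corollary 1 below shows that with an adversary, no countable supply of strategies is enough.

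When $Z$ is not empty, the learner faces a zero-sum stochastic game with public signals. Ziliotto [19] showed that the values of such games need not converge as the horizon grows, even when the game is known. Learning algorithms for partially observable games have been given by Liu, Szepesvári and Jin [14] and by Arora [1]. They use episodes of fixed length and assume that observations are informative about the state. Our positive results use neither resets nor such an assumption.

The standard lower bounds for unrestricted models are combination locks [13], whose exponent is linear in the number of states. In Theorem 3 the exponent is quadratic in the number of states and linear in the number of joint actions.

We borrow several techniques:

- Guessing a secret bit to show that two distributions differ is the idea of the graph non-isomorphism protocol [12]. Finite-state verifiers with private coins were studied by Dwork and Stockmeyer [7].
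- Lemma 2 is a version of Rissanen's lower bound on prediction error [17], proved with Shtarkov's sum [18].
- The framework of Section 6 is a simple variant of EXP4 [2].

## 4 Three Criteria

For one designed player, Definition 4 of [16] takes the following form. We read its limit average as a lower limit and its security value as a supremum.

**Definition 2 (Guarded Optimality).** *An algorithm is $(\epsilon,\delta)$-guardedly optimal for $G$ and a class of automata if there is a $t$ such that, for every automaton in the class and every $\zeta$,*

$$\Pr\big(U\ge V(h_t)-\epsilon\big)\ge 1-\delta .$$

This definition can fail for a shallow reason. The players in $Z$ may keep part of the automaton out of sight until round $t$, and then force an irreversible blind choice there. To set such examples aside, we allow the experimentation period to be chosen last.

**Definition 3 (Weak Guarded Optimality).** *An algorithm is weakly $(\epsilon,\delta)$-guardedly optimal if, for every automaton in the class and every $\zeta$, the inequality of Definition 2 holds for some $t$.*

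The third criterion asks only for payoffs that remain enforceable along the actual play.

**Definition 4 (Persistent Optimality).** *An algorithm is persistently optimal if, for every automaton in the class and every $\zeta$, almost surely $U\ge\liminf_t V(h_t)$.*

Persistent optimality includes safety, since $V$ is the ordinary security value when $Y$ is empty.

**Remark 1.** *When $Z$ is empty, persistent optimality implies weak guarded optimality for all $\epsilon,\delta>0$.*

In that case the learner can play any mixed action and then switch to a nearly optimal strategy. Hence $V(h_t)\ge\mathbb E[V(h_{t+1})\mid h_t]$. So $V(h_t)$ is a bounded supermartingale and converges almost surely, which gives the remark.

## 5 An Automaton That Cannot Be Learned

### 5.1 Construction

The game $G^*$ has three players.

- The learner has actions 0 and 1.
- Player 2, the automaton, has actions 0, 1, *Free* and *Punish*.
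- Player 3, who is unconstrained, has actions *Wait*, *Hold*, *Open*, *Guess 0* and *Guess 1*.

The learner receives 0 when player 2 plays *Punish* and 1 otherwise.

Fix $\eta\in(0,1/2)$. For $\theta\in[1/4,3/4]$, a *$\theta$-coin* is a bit that equals 1 with probability $\theta$. The automaton $R_\theta$ holds a secret $b\in\{0,1\}$ and a register $r$, which is a bit or is empty ($\bot$). To *restart* is to move to $\mathrm{listen}(b,\bot)$ with a fresh uniform $b$. The automaton begins with a restart and behaves as follows.

| State | Action | Transition |
|---|---|---|
| $\mathrm{listen}(b,r)$, $r\in\{\bot,0,1\}$ | a $\theta$-coin | On *Wait* or *Hold*: if $r=\bot$, copy the learner's action into $r$ with probability $1/2$. Nothing else changes. |
| | | On *Open*: go to free if $r=\bot$, and to $\mathrm{speak}(b,r)$ otherwise. |
| | | On a guess different from $b$: go to free. |
| | | On a guess equal to $b$: go to jail with probability $\eta$, and otherwise restart. |
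| $\mathrm{speak}(b,r)$, $r\in\{0,1\}$ | $b\oplus y$, where $\Pr(y=1)=\frac{1+\theta-r}{2}$ | Go to $\mathrm{listen}(b,\bot)$. |
| free | *Free* | Stay. |
| jail | *Punish* | Stay on *Hold*, and otherwise restart. |

There are 12 states, and every positive probability is at least $\min(\eta,1/8)$. The transition rule does not depend on $\theta$. The history shows which past rounds were listening rounds and which were speaking rounds.

A *collection* is the stretch of listening rounds that begins after a restart or a speaking round and ends at the next *Open* or guess.

We next define a strategy $\zeta^*$ for player 3. It runs *trials* $i=1,2,\dots$, with thresholds $\delta_i=\eta2^{-i-1}$. Trial $i$ consists of *probes* $j=1,2,\dots$, each of which has two steps.

1. Play *Wait* for $\lceil\log_2(j^2/\delta_i)\rceil+2$ rounds, then *Open*, then *Wait* once more.
2. Compute the posterior of the current secret given the history, using the uniform prior on $\theta\in[1/4,3/4]$. If one value has probability at least $1-\delta_i$, guess it and end the trial.

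After a guess in round $\tau$, player 3 *pauses* through round $\tau^2$. With probability $\eta$ it plays *Hold* throughout the pause, and otherwise it plays *Wait* throughout. If it ever sees *Free*, it plays *Wait* forever.

The learner's action probabilities cancel in the posterior. Thus $\zeta^*$ depends neither on $\theta$ nor on the learner's algorithm.

### 5.2 Formal Properties

**Theorem 1.** *For every $\eta\in(0,1/2)$ and every algorithm there is a $\theta\in[1/4,3/4]$ such that, against $R_\theta$ and $\zeta^*$,*

$$\Pr\big(V(h_t)\ge1-2\eta\ \text{ and }\ U=0\big)\ge 1-2\eta\qquad\text{for every }t.$$

*Consequently, for any $\epsilon<1$ and $\delta<1$, no algorithm is weakly $(\epsilon,\delta)$-guardedly optimal for $G^*$ and the class of 12-state automata.*

*Proof.* We use three lemmas, which are proved in Appendix A.

**Lemma 1.** *For every $\theta$, we have $V(h)\ge1-2\eta$ at every feasible history $h$ that does not end with player 3 playing Hold.*

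**Lemma 2.** *Let $\theta$ be uniform on $[1/4,3/4]$. Given $\theta$, let $c_1,c_2,\dots$ be independent $\theta$-coins, and let $\omega$ be independent of $\theta$ and the coins. Suppose that $x_j$ is a measurable function of $(\omega,c_1,\dots,c_{N_j})$, where the $N_j$ are fixed positive integers with $\sum_j1/N_j=\infty$. Then $\sum_j(\theta-x_j)^2=\infty$ almost surely.*

**Lemma 3.** *Let $\theta$ be uniform on $[1/4,3/4]$, and fix any algorithm. Almost surely, every trial that begins ends with a guess or in the state free. Trial $i$ sends the automaton to free with probability at most $2\delta_i$.*

*This remains true for any thresholds $\delta_i\in(0,1/2)$, any initial stretch of Wait, and any nonempty pauses made of Wait and Hold, chosen by rules that do not depend on $\theta$.*

Draw $\theta$ uniformly. By Lemma 3, the automaton reaches free with probability at most $\sum_i2\delta_i=\eta$. If it never does, then almost surely there are infinitely many correct guesses.

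Given everything before it, a correct guess in round $\tau$ is followed by jail and a pause of *Hold* with probability $\eta^2$. In that case the learner earns nothing in rounds $\tau+1,\dots,\tau^2$, so its average at round $\tau^2$ is at most $1/\tau$. By the conditional Borel–Cantelli lemma, this happens infinitely often on almost every play that never reaches free. Hence $\Pr(U=0)\ge1-\eta$ on average over $\theta$, and therefore for some fixed $\theta$.

Fix that $\theta$ and a round $t$. The pauses are disjoint, and each one uses *Hold* with probability $\eta$ given the play before it. So player 3 plays *Hold* in round $t$ with probability at most $\eta$. Lemma 1 and a union bound give the displayed inequality.

For the last claim, choose $\eta$ with $2\eta<\min(1-\epsilon,1-\delta)$. Then for every $t$,

$$\Pr\big(U\ge V(h_t)-\epsilon\big)\le2\eta<1-\delta .\qquad\square$$

Theorem 1 lets the learner out of jail infinitely often. If player 3 does not let it out, we obtain a statement that is unaffected by the choice between lower and upper limits.

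**Corollary 1.** *Fix $\eta$ and a countable set $\Sigma$ of strategies for the learner. For almost every $\theta\in[1/4,3/4]$, every $\sigma\in\Sigma$ satisfies, against $R_\theta$,*

$$\inf_\zeta\ \mathbb E_{\sigma,\zeta}\Big[\limsup_T\frac1T\sum_{t\le T}u_t\Big]=0 .$$

*The enforceable value at the start of the game is at least $1-2\eta$ for every $\theta$.*

*Proof.* Fix $\sigma$ and an integer $m\ge1$. Modify $\zeta^*$ by taking $\delta_i=2^{-i-1}/m$, playing *Hold* in every pause, and playing *Hold* forever once *Punish* appears.

By Lemma 3, with $\theta$ uniform, the automaton ends in jail with probability at least $1-1/m$. The expected upper limit therefore has average at most $1/m$ over $\theta$. Its infimum over $m$ is thus zero for almost every $\theta$. A countable union of null sets is null, and the last sentence is Lemma 1. $\square$

For example, $\Sigma$ may be the set of all computable strategies. So no finite description of $\theta$, supplied to a program, is enough for almost any $\theta$. Player 3 may also wait $t$ rounds before its first trial, which shows that Definition 2 fails under either convention for the limit average.

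## 6 Algorithmic Framework

Our algorithms divide play into *blocks* of $H$ rounds. They have three components.

- **Arms** are strategies for one block. There are $K$ of them.
- **Experts** recommend a distribution over arms at the start of each block, as a function of the history. There are at most $N$ of them, where $N\ge2$.
- **Selection** chooses an arm in each of $J$ blocks. With probability $\gamma$ it explores a uniformly random arm. Otherwise it follows the experts, weighted exponentially by their estimated total payoffs.

Let $r_j$ be the average payoff in block $j$. The estimated payoff of an arm is $(K/\gamma)r_j$ if block $j$ explored that arm, and zero otherwise. Estimates extend linearly to distributions over arms.

Let $\mu_j(x)$ be the expected average payoff from following expert $x$ in block $j$, starting at the actual history and facing the actual opponents. The following standard bound is proved in Appendix B.

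**Lemma 4.** *For a suitable learning rate, with probability at least $1-\delta$, all experts $x$ and all $j\le J$ satisfy*

$$\sum_{i\le j}\big(\mu_i(x)-r_i\big)\le\gamma J+\frac{6K}{\gamma}\sqrt{J\ln(N/\delta)} .$$

The framework never has to identify the automaton, which the players in $Z$ might be able to prevent. It needs only one expert whose advice is good against every $\zeta$.

## 7 First Instantiation: Persistently Enforceable Payoffs

The strategy that enforces $V(h)$ may need infinite precision, and the time it takes to deliver its payoff may depend on $\zeta$. We replace it by a finite object that delivers the payoff in bounded time, without promising to preserve the value afterwards.

### 7.1 Algorithm Description

A *plan* consists of a length bound $L$, a distribution over lengths $T\in\{1,\dots,L\}$, and an $L$-round strategy, all with rational probabilities. To execute it, the learner privately draws $T$ and follows the strategy for $T$ rounds. The plan *secures* $c$ at a belief $\beta$ if

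$$\mathbb E\sum_{t=1}^T(u_t-c)>0\qquad\text{for every }\zeta .$$

A *table* consists of a set $Y$, a number $k$, and a finite list of rational beliefs on $k$ states with a plan for each. Fix an enumeration of all tables.

A table and a $k$-state automaton for $Y$ define an expert. At the start of a block, and whenever a plan ends within it, the expert computes its automaton's belief. It then starts the plan of the nearest listed belief, or the first plan if the history is infeasible for its automaton. The last plan is cut off at the end of the block. This procedure induces a distribution over pure strategies for the block.

The algorithm runs in epochs. Epoch $e$ consists of rounds $2^e,\dots,2^{e+1}-1$ and restarts the framework with the following choices.

- The block length $H_e$ is the largest power of two $H\le e$ for which there are at most $e$ pure $H$-round strategies. These strategies are the arms. In the finitely many epochs where no such $H$ exists, play is arbitrary.
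- The experts pair each of the first $e$ tables that has $k\le e$ with every matching automaton whose probabilities are multiples of $8^{-e}$.
- $J_e=2^e/H_e$, $\gamma=1/e$ and $\delta=2^{-e}$.

The algorithm never evaluates $v$.

### 7.2 Formal Properties

**Theorem 2.** *For every game, this algorithm is persistently optimal for the class of all finite automata. It needs no knowledge of $Y$, of the number of states, or of any probability in the automaton.*

*Proof.* Fix the automaton, $\zeta$, and rationals $0\le c<c'\le1$. Call a history *low* if $V(h)<c'$. Call a block low if one of its rounds begins at a low history. We use two lemmas, which are proved in Appendix B.

**Lemma 5.** *If $v(\beta)>c$, then some plan secures $c$ at every belief in a neighborhood of $\beta$.*

**Lemma 6.** *There is a constant $L$ such that every sufficiently late epoch $e$ has an expert $x$ with*

$$\mu_j(x)\ge c-L/H_e-L\,\ell_j$$

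*in all of its blocks. Here $\ell_j$ is the conditional probability that block $j$ would be low if $x$ were followed.*

Let $p_j$ be the conditional probability that block $j$ is low under the actual algorithm. Each arm is played with probability at least $\gamma/K\ge 1/e^2$, so $\ell_j\le e^2p_j$.

Consider the event $\liminf_tV(h_t)>c'$. On it only finitely many blocks are low. By the conditional Borel–Cantelli lemma, the sum of $p_j$ over all blocks of all epochs is then almost surely finite. So the sum of $\ell_j$ over epoch $e$ is $O(e^2)$.

In epoch $e$ we have $\ln N=O(e^3)$ and $K/\gamma\le e^2$, so the bound of Lemma 4 is $o(J_e)$. Almost surely it holds in all but finitely many epochs. Also $H_e\to\infty$ and $H_e\le e$.

Combining these facts with Lemma 6, the total payoff in the first $s$ rounds of epoch $e$ is at least $cs-o(2^e)$, uniformly in $s$. Summing over epochs gives $U\ge c$ almost surely on our event. Taking all rational pairs $c<c'$ proves the theorem. $\square$

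By Remark 1, the same algorithm is weakly guardedly optimal when $Z$ is empty. The unconstrained player in Theorem 1 is therefore necessary. Theorem 1 also shows that the lower limit in Definition 4 cannot be replaced by an upper limit.

## 8 Second Instantiation: A Finite Planning Horizon

Theorem 2 gives no rate. To obtain one, we fix $H$ and compare each block with what an informed player could enforce in that block.

Let $T^*(G,k,H,\epsilon)$ be the least number $JH$ of rounds for which some algorithm satisfies

$$\mathbb E\Big[\frac1J\sum_{j=1}^J\big(V_H(h_{(j-1)H})-r_j\big)\Big]\le\epsilon \tag{1}$$

for every partition $(Y,Z)$, every $k$-state automaton and every $\zeta$.

### 8.1 Algorithm Description

Let $\mathcal N(D)$ be the set of $k$-state automata, for all choices of $Y$, whose probabilities are multiples of $1/D$. Then

$$|\mathcal N(D)|\le|A|\,(D+1)^{3k^2|A|}.$$

Put $\alpha=\epsilon/16$ and $D_1=\lceil3Hk|A|/\alpha\rceil$.

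For each member of $\mathcal N(D_1)$ there is one arm, its $H$-round maxmin strategy. For each member of $\mathcal N(JD_1)$ there is one expert. At the start of a block, the expert takes its automaton with its current belief as the initial distribution, using an arbitrary belief at an infeasible history. It rounds this automaton into $\mathcal N(D_1)$ and recommends the corresponding arm.

This algorithm searches through every automaton at a suitable resolution. The next theorem shows that in the worst case little better is possible.

### 8.2 Formal Properties

**Theorem 3.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) For every game, all $k$ and $H$, and $0<\epsilon\le1/2$,*

$$\ln T^*(G,k,H,\epsilon)\le C\,k^2|A|\,\ln(k|A|H/\epsilon).$$

*(b) For all $M_2\ge3$ and $M_3\ge4$ there is a $2\times M_2\times M_3$ game $G$ such that, for all $k\ge7$ and $H\ge Ck^3|A|$,*

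$$\ln T^*(G,k,H,1/2)\ge c\,k^2|A| .$$

*Proof.* Part (b) is proved in Appendix C. We prove (a).

Rounding an automaton into $\mathcal N(D)$ changes each of its distributions by at most $k|A|/D$ in total variation. By coupling, it changes the joint law of a $T$-round history and the following state by at most $3Tk|A|/D$, whatever the other players do.

Consider the expert obtained by rounding the true automaton into $\mathcal N(JD_1)$. At any block start, the two joint laws of history and state are within $\alpha$. Hence the expected total variation distance between the two beliefs is at most $2\alpha$.

Let $d$ be the largest total variation distance, over all strategies, between the next $H$ rounds under the true automaton and under the expert's rounded model. The two roundings add at most $2\alpha$ to the distance between the beliefs, so $\mathbb E\,d\le4\alpha$.

The model's maxmin value is at least $V_H-d$, and its maxmin strategy loses at most a further $d$ against the true automaton. The expert's expected shortfall per block is therefore at most $8\alpha=\epsilon/2$.

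Apply Lemma 4 with $\gamma=\delta=\epsilon/8$. Write $\bar K=|A|(D_1+1)^{3k^2|A|}$, so that $K\le\bar K$ and $\ln N=O(\ln\bar K\cdot\ln J)$. Take $J=\lceil(\bar K/\epsilon)^{C'}\rceil$ for a large absolute constant $C'$. The expected regret per block is then at most $\epsilon/2$, and (1) follows. $\square$

The third player in (b) can be replaced by a group of players with $M_3$ joint actions. So with action sets of bounded size, the worst-case learning time is doubly exponential in the number of players.

## 9 Conclusions and Future Work

Against automata with random transitions, one unconstrained player makes guarded optimality unattainable. The obstacle is the precision that an infinite horizon demands, and it remains when the transition rule is known and the only unknown parameter is sampled in public. A learner can still collect every payoff that remains enforceable. It can also match an informed player block by block, at a worst-case cost close to that of exhaustive search.

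Three questions remain open here.

- Theorem 1 uses random transitions and a continuum of parameter values. It does not decide weak guarded optimality for deterministic transitions, which is the case sketched in [16], or for automata with rational probabilities.
- Theorems 2 and 3 protect each learner separately. They do not provide the joint Pareto efficiency that [16] asks of several designed players.
- Theorem 3 leaves a logarithmic gap in the exponent, and it does not determine the dependence on $H$ for a fixed game and a fixed $k$.

## A Supporting Proofs for Theorem 1

*Proof of Lemma 1.* Write $\theta=\sum_{l\ge1}2^{-l}d_l$ in binary. The informed player plays $d_l$ in the $l$-th round of each collection. We first show that from a restart, this strategy reaches jail with probability at most $\eta$ against every $\zeta$.

For each collection, draw an independent index $I$ with $\Pr(I=l)=2^{-l}$. We may generate the play by filling the register in the $I$-th round of the collection, if the collection contains that many rounds of *Wait* or *Hold*.

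Consider a modified automaton which, on *Open*, always speaks with $r=d_I$, even if the register is still empty. The two automata agree until the real one moves to free because of an empty register. So the real automaton reaches jail only if the modified one does.

In the modified automaton, $I$ affects nothing but the spoken bit, and $d_I$ is a $\theta$-coin. Given $b$ and the history, $y$ therefore equals 1 with probability $(1+\theta-\theta)/2=1/2$. Hence the history up to and including a guess is independent of the secret.

Each guess thus leads to free with probability $1/2$, to jail with probability $\eta/2$, and to a restart otherwise. The probability of ever reaching jail is at most

$$\frac\eta2\sum_{m\ge0}\Big(\frac{1-\eta}2\Big)^m=\frac{\eta}{1+\eta}\le\eta .$$

Now let $h$ be a feasible history that does not end with *Hold*. There are three cases.

- If $h$ is empty or ends with *Punish*, the automaton has just restarted.
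- If $h$ ends with a guess in a listening round, the automaton is in jail with probability at most $\eta$. Otherwise it is free or has just restarted.
- In every other case it is not in jail. The next guess in a listening round leads to jail with probability at most $\eta$, and otherwise to free or to a restart.

In each case the informed player avoids jail forever with probability at least $1-2\eta$, and then $U=1$. $\square$

*Proof of Lemma 2.* Stirling's formula gives, for $0<i<N$,

$$\binom Ni\Big(\frac iN\Big)^i\Big(1-\frac iN\Big)^{N-i}\le\sqrt{\frac N{i(N-i)}}\le\frac1{\sqrt i}+\frac1{\sqrt{N-i}} .$$

Summing over $i$ gives $\sum_{c\in\{0,1\}^N}\max_\theta\Pr_\theta(c)\le6\sqrt N$.

Fix $\omega$ and the first $N_j$ coins. The values of $\theta$ within $w$ of $x_j$ have prior probability at most $4w$. Therefore

$$\Pr\big(|\theta-x_j|\le w\big)\le24\,w\sqrt{N_j}.$$

Suppose that for some $B$ the event $F=\{\sum_j(\theta-x_j)^2\le B\}$ has probability $p>0$. Put $w_j=p/(48\sqrt{N_j})$. Then $F\cap\{|\theta-x_j|>w_j\}$ has probability at least $p/2$. Hence

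$$B\ge\mathbb E\Big[\mathbf 1_F\sum_j(\theta-x_j)^2\Big]\ge\frac p2\sum_jw_j^2=\infty,$$

a contradiction. $\square$

*Proof of Lemma 3.* Fix a trial $i$.

*The risk of free.* At most one waiting round of a probe is spent in jail. So probe $j$ opens an empty register with probability at most $\delta_i/(2j^2)$, and these probabilities sum to less than $\delta_i$. The posterior computed by player 3 is the true conditional probability under the uniform prior. So the trial ends in a wrong guess with probability at most $\delta_i$.

*Termination.* Fix a round $s$. Let $E$ be the event that trial $i$ begins in round $s$ and continues forever, without a guess and without reaching free. This event is determined by the public play. There are countably many choices of $s$, so it suffices to show that $\Pr(E)=0$.

Let $b$ be the secret in force from the second round of the trial onward, and set $b=0$ if there is none. Suppose the collection opened by probe $j$ contains $L$ rounds before the *Open*, in which the learner played $a_1,\dots,a_L$. Define

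$$x_j=\frac{\sum_{l\le L}2^{-l}a_l}{1-2^{-L}} .$$

Set $x_j=0$ if the trial does not begin in round $s$ or does not reach probe $j$.

The actions in listening rounds do not depend on the register. So, given $\theta$, $b$, the history through the *Open*, and a nonempty register, the register holds 1 with probability $x_j$. The spoken bit $w_j$ then satisfies

$$\mathbb E[\,2w_j-1\,]=(-1)^b(\theta-x_j) \tag{2}$$

under the same conditioning.

The whole play can be generated from one $\theta$-coin per round and randomness independent of $\theta$. In a speaking round, take $y$ to be the coin with probability $1/2$ and $1-r$ otherwise. If the trial begins in round $s$, probe $j$ opens in a fixed round $N_j=O(j\log(j+1))$, so $\sum_j1/N_j=\infty$. By Lemma 2,

$$Q_m=\sum_{j\le m}(\theta-x_j)^2\longrightarrow\infty\qquad\text{almost surely.}$$

Define

$$\xi_j=(\theta-x_j)(2w_j-1)-(-1)^b(\theta-x_j)^2$$

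if the trial begins in round $s$ and probe $j$ produces a spoken bit, and $\xi_j=0$ otherwise. By (2), the $\xi_j$ are martingale differences, with conditional variances at most $(\theta-x_j)^2$.

We have $\sum_j(\theta-x_j)^2/(1+Q_j)^2\le1$. So the martingale $\sum_j\xi_j/(1+Q_j)$ is bounded in $L^2$ and converges. Kronecker's lemma gives, almost surely on $E$,

$$\frac1{Q_m}\sum_{j\le m}(\theta-x_j)(2w_j-1)\longrightarrow(-1)^b . \tag{3}$$

On $E$, the parameter $\theta$ is almost surely the limiting frequency of 1 among player 2's actions in the listening rounds of the trial. The $x_j$ and $w_j$ are public. By (3), on $E$ the secret is almost surely a function of the infinite public play.

By Lévy's upward theorem, $\Pr(b=1\mid h_t)\to b$ almost surely on $E$. The posterior then crosses the threshold at the end of some probe, and player 3 guesses. This contradicts the definition of $E$, so $\Pr(E)=0$.

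The argument used nothing about the thresholds, the initial wait or the pauses beyond the conditions in the statement. $\square$

## B Supporting Proofs for the Algorithms

*Proof of Lemma 4.* Put $B=K/\gamma$. Write $\hat r_i$ for the estimates, which lie in $[0,B]$ and have conditional means $\mu_i$. Write $\pi_i$ for the weighted recommendation of the experts.

For payoffs in $[0,1]$, exponential weights with rate $\lambda$ has regret at most $(\ln N)/\lambda+\lambda j/8$ after $j$ steps [4, Theorem 2.2]. Apply this to $\hat r_i/B$ with $\lambda=\sqrt{8(\ln N)/J}$. For all $j\le J$,

$$\sum_{i\le j}\big(\hat r_i(x)-\hat r_i(\pi_i)\big)\le B\sqrt{J(\ln N)/2}.$$

Let $\bar r_i$ be the conditional mean of $r_i$, so that $\bar r_i\ge\mu_i(\pi_i)-\gamma$. The quantities

$$\big(\mu_i(x)-\hat r_i(x)\big)+\big(\hat r_i(\pi_i)-\mu_i(\pi_i)\big)+(\bar r_i-r_i)$$

are martingale differences bounded by $3B$. By the maximal form of Azuma's inequality, their partial sums stay below $3B\sqrt{2J\ln(N/\delta)}$ except with probability $\delta/N$. Add these bounds and take a union bound over the experts. $\square$

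*Proof of Lemma 5.* Choose $\sigma$ with $\inf_\zeta\mathbb E_{\beta,\sigma,\zeta}[U]>c$, and put

$$g_T(\zeta)=\mathbb E_{\beta,\sigma,\zeta}\sum_{t\le T}(u_t-c).$$

By Fatou's lemma, every $\zeta$ has some $T$ with $g_T(\zeta)>0$. The set of all $\zeta$ is compact in the product topology, and each $g_T$ is continuous. Hence there is an $L$ such that $\max_{T\le L}g_T(\zeta)>0$ for every $\zeta$.

Consider the finite zero-sum game with payoff $g_T(\zeta)$, in which the maximizer chooses $T\le L$ and the minimizer chooses a pure $L$-round strategy. By Kuhn's theorem, each mixed strategy of the minimizer is equivalent to some $\zeta$. So this game has positive value.

The minimax theorem supplies a distribution over $T$ whose payoff is positive against every pure strategy. These are finitely many strict inequalities. They are continuous in that distribution, in the first $L$ rounds of $\sigma$, and in $\beta$. They therefore survive a rational approximation of the plan and a small change in $\beta$. $\square$

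*Proof of Lemma 6.* We first choose the table. The set $F=\{\beta:v(\beta)\ge c'\}$ is compact. By Lemma 5 and the Lebesgue number lemma, there is a $\rho>0$ such that every subset of $F$ of $\ell_1$-diameter at most $4\rho$ has one plan that secures $c$ throughout it.

List finitely many rational beliefs so that every belief is within $\rho$ of a listed one. To each listed belief assign a plan that secures $c$ at all points of $F$ within $2\rho$ of it. Let $L$ be the largest length bound among these plans. This table is available in all sufficiently late epochs.

Next we choose the expert's automaton. Round each true probability up or down to a multiple of $8^{-e}$, preserving zeros and sums. If $\lambda$ is the least positive true probability, each positive entry changes by a factor within $1\pm8^{-e}/\lambda$.

During epoch $e$, each coordinate of an unnormalized belief is a sum of products of at most $2^{e+2}+1$ entries. So the expert's belief is within $o(1)$ of the true belief, uniformly over feasible histories. For large $e$ the error is at most $\rho/2$, and the listed belief that the expert selects is then within $2\rho$ of the true one. Every plan that it starts at a history that is not low therefore secures $c$ there.

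Now follow this expert for one block, and imagine that its last plan is allowed to finish. A plan started at a history that is not low contributes a nonnegative conditional expectation to $\sum_t(u_t-c)$. Any other plan contributes at least $-L$. The expected number of such plans is at most $H_e\ell_j$. Cutting off the last plan changes the sum by at most $L$. Hence

$$H_e\big(\mu_j(x)-c\big)\ge-LH_e\ell_j-L .\qquad\square$$

## C Proof of Theorem 3(b)

**The game.** Put $p=M_2-2$, $q=M_3-3$ and $m=\lfloor(k-4)/3\rfloor$, and write $[m]=\{1,\dots,m\}$. The learner has actions 0 and 1. Player 2 has actions *Good*, *Bad* and the elements of $[p]$. Player 3 has actions *Home*, *Step*, *Audit* and *Query $z$* for $z\in[q]$. The learner receives 1 when player 2 plays *Good* and 0 otherwise.

The automaton stores a binary array $W$ indexed by the *cells* $[m]\times[q]\times[p]\times[m]$. The number of cells is $D=m^2pq=\Theta(k^2|A|)$. Set

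$$\ell=(2m+1)D+1,\qquad P=20\ell,\qquad P'=20P .$$

Choose $C$ large enough that $H\ge40P'$.

**The automaton.** The states good and bad play *Good* and *Bad*. In each round they move to $\mathrm{point}(1)$ with probability $1/P'$ and otherwise stay.

The remaining states are the *testing* states: $\mathrm{point}(s)$ for $s\in[m]$, $\mathrm{check}(j,w)$ for $j\in[m]$ and $w\in\{0,1\}$, idle and dirty. This makes $3m+4\le k$ states, and we add unreachable states if necessary. The initial state is $\mathrm{point}(1)$.

Every testing state plays a uniform $y\in[p]$ and then jumps to good with probability $1/P$. If it does not jump, it follows these rules.

- On *Audit*, dirty moves to bad and every other testing state moves to good.
- On *Home*, dirty stays and every other testing state moves to $\mathrm{point}(1)$.
- On *Step*, $\mathrm{point}(s)$ advances $s$ cyclically. On *Query $z$*, it draws a hidden uniform $j\in[m]$ and moves to $\mathrm{check}(j,W(s,z,y,j))$.
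- On *Step* or a query, $\mathrm{check}(j,w)$ with $j>1$ moves to $\mathrm{check}(j-1,w)$. The state $\mathrm{check}(1,w)$ moves to idle if the learner played $w$, and to dirty otherwise. The states idle and dirty stay.

Play alternates between *testing phases* and stays in good or bad.

**The informed player.** A player who knows $W$ can read $(s,z,y)$ from the history whenever a query starts a check. It plays $W(s,z,y,j)$ in the $j$-th round after that query. It then never causes a move to dirty.

So from any history it suffers at most one stay in bad, of expected length at most $P'$. The expected number of testing phases that meet the next $H$ rounds is at most $2+H/P'$, and each has conditional expected length at most $P$. The expected number of rounds outside good is therefore at most

$$P'+P(2+H/P')<0.1H .$$

Thus $V_H(h)\ge0.9$ at every feasible history.

**The adversary.** Player 3 starts the following routine in the first round, and starts it afresh whenever player 2's last action was *Good* or *Bad*.

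1. Repeat $D$ times: draw $(s,z)$ uniformly, then play *Home*, $s-1$ times *Step*, *Query $z$*, and $m$ times *Step*.
2. Play *Audit*.

This strategy does not depend on $W$. Under it, every testing phase lasts at most $\ell$ rounds.

**The learner.** Fix an algorithm and $T=JH$, and draw $W$ uniformly. Compare the play with a *null process* in which every audit leads to bad unless the jump to good intervenes. Draw an index $j$ for every query, whether or not the automaton is dirty. In the null process, the history and these indices are independent of $W$.

Each testing phase of the null process ends in good with conditional probability at most $\ell/P=1/20$. The expected number of testing phases begun within $T$ rounds is at most $1+T/P'$, and a stay in good has mean length $P'$. So the expected total payoff in the null process is at most

$$(P'+T)/20<0.06\,T .$$

Say that a completed routine *passes* if the learner's answer agrees with $W$ at all $D$ queried cells. The real and null processes agree until the first routine that passes.

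Given the null history and the indices, a routine that queries $d$ distinct cells passes with probability at most $2^{-d}$. The $D$ cells of a routine can be drawn in advance, independently and uniformly. By a union bound over sets of cells, they take at most $D/4$ distinct values with probability at most $2^D4^{-D}$. So each routine is completed and passes with probability at most $2^{1-D/4}$.

There are at most $T$ routines. Averaged over $W$, the left side of (1) is therefore at least

$$0.9-0.06-T\,2^{1-D/4}.$$

If (1) holds with $\epsilon=1/2$ for every $W$, then $6T\ge2^{D/4}$. Since $T\ge H\ge6$, this gives $T\ge2^{D/8}$, which proves (b). $\square$
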